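\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\title{Beyond the Lipschitz Penalty:\\ The Optimal Radius of Efficient Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Here we determine how much robustness a polynomial-time learner can obtain beyond what a Lipschitz bound certifies, in arbitrarily high dimension. Suppose that the hidden layers of a network are given, and that some choice of output layer has margin one against all Euclidean perturbations of size $\epsilon$, with spectral norms that multiply to $L$. A Lipschitz penalty guarantees robustness at radius $1/L$. We first show that for one hidden layer, the geometric mean $\sqrt{\epsilon/L}$ of these two radii can be learned and certified efficiently, up to a logarithmic factor that involves neither dimension nor width. Then, we prove that this radius is optimal up to such a factor, and that with two hidden layers no efficient algorithm reaches radius $15/L$, however large $\epsilon$ is. Both lower bounds assume only $\NP\neq\RP$ and allow the learner to output any efficient classifier. As examples, we show that the spectral bound is optimal up to a constant for deep ReLU networks, and that the optimal radius for shift-invariant kernel SVMs of norm $\Lambda$ is $\epsilon/\sqrt{\Lambda}$ up to logarithms.
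\end{abstract}

\section{Introduction}
A small change to the input of a trained network can change its prediction \cite{sze}. The simplest rigorous protection is the Lipschitz bound: if the spectral norms of the layers multiply to $L$, a perturbation of size $r$ moves the output by at most $Lr$. This bound is cheap and does not depend on the dimension. It can also be very pessimistic, since a network of margin one may be robust at a radius $\epsilon$ far larger than $1/L$.

Tu, Zhang and Tao \cite{tzt} gave this gap a precise form. They described the adversary by a transport map, and bounded the adversarial risk at radius $r$ by the clean empirical risk, complexity terms, and a penalty $\lambda^+r$. Here $\lambda^+$ is a one-sided Lipschitz constant anchored at the training points. Neither the map nor $\lambda^+$ is easy to compute, so for networks they bound $\lambda^+$ using the product of spectral norms. They end by observing that solving for the transport map might give sharper bounds, and by asking for algorithms. Their suggestion is to discount the spectral bound by a tuned factor.

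The worst-case sample complexity of adversarial learning for VC classes has since been settled \cite{mon,hs}, by learners that call an exact minimizer of the adversarial empirical risk. The computational question remains: \emph{how much of the gap between $1/L$ and $\epsilon$ can any polynomial-time algorithm recover?} In this paper we answer it, and the answer depends on depth. Our contributions are as follows.
\begin{itemize}
\item For one hidden layer, we construct a Gaussian smoothing whose curvature is bounded independently of dimension and width. After it, one gradient step solves for the transport map up to a small error. This gives a computable risk bound with penalty about $\sqrt{\lambda^+L}\,r$ in place of $Lr$, and a one-pass algorithm that trains the output layer to be robust at radius about $\sqrt{\epsilon/L}$.
\item We prove matching lower bounds under $\NP\ne\RP$. For one hidden layer, the radius $\sqrt{\epsilon/L}$ cannot be improved by more than a logarithmic factor. For two hidden layers, the Lipschitz penalty is already optimal up to an absolute constant. The bounds hold for improper learners, even those that are handed two networks and told that one of them is robust.
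\item We derive the optimal radius for shift-invariant kernel SVMs and for deep ReLU networks.
\end{itemize}
The table omits absolute constants. For networks $\Lambda=L\epsilon$, and for SVMs $\Lambda$ bounds the RKHS norm.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Model & Radius attained efficiently & Unattainable if $\NP\neq\RP$\\
\midrule
One hidden layer & $\sqrt{\epsilon/L}\,(\ln\Lambda)^{-1/4}$ & $\sqrt{\epsilon/L}\,(\ln\Lambda)^{1/4}$\\
Two hidden layers; deep ReLU & $1/L$ (Lipschitz penalty) & $1/L$\\
Shift-invariant kernel SVM & $\epsilon/\sqrt{\Lambda\ln\Lambda}$ & $\epsilon\sqrt{\ln\Lambda/\Lambda}$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec2} reviews earlier work, and Section~\ref{sec3} sets up the problem. The upper and lower bounds are proved in Section~\ref{sec4}. Section~\ref{sec5} treats SVMs and ReLU networks, and Section~\ref{sec6} lists what is left open.

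\section{Related Work}\label{sec2}
\subsection{Generalization with Adversaries}
The bounds of \cite{tzt} build on the minimax framework of Lee and Raginsky \cite{lr}. Rademacher bounds for adversarial losses were developed in \cite{khim,yin,afm,xiao}. Montasser, Hanneke and Srebro \cite{mhs} showed that VC classes are robustly learnable, in general only improperly. Montasser \cite{mon} and Hanneke and Shaeiri \cite{hs} obtained sample complexity linear in the VC dimension, the latter with optimal rates. These results do not show how to minimize the exact adversarial loss efficiently.

\subsection{Lipschitz Bounds and Smoothing}
Lipschitz certificates are surveyed in \cite{brau}. Semidefinite relaxations give sharper Lipschitz bounds for one hidden layer \cite{rsl}. Randomized smoothing \cite{crk,yang} turns any classifier that is robust at radius $\epsilon$ in $\R^d$ into one certified at radius of order $\epsilon/\sqrt d$. The best general guarantee known to us from these methods is therefore $\max\{1/L,\epsilon/\sqrt d\}$. Up to the logarithm, our radius is larger whenever $1\ll L\epsilon\ll d$, by a factor that reaches $d^{1/4}$.

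Several parts of our algorithm have precedents. The one-step attack is due to \cite{gss}, and bounded curvature is used for certification in \cite{snd,sf}. Salman et al.\ \cite{sal} train smoothed classifiers adversarially, Eiras et al.\ \cite{anc} optimize anisotropic noise, and online learning against an attack appears in \cite{fms}. What is new is a covariance for which the curvature bound is free of dimension. Its construction is in the spirit of Lewis weights and Forster's transform \cite{lew,for}. It has to read the weights, since efficient black-box smoothing of Lipschitz functions loses a factor of about $\sqrt d$ in curvature \cite{ks}.

\subsection{Hardness of Learning with Adversaries}
Verifying a given ReLU network is NP-hard \cite{katz}, and so is proper robust learning of quadratic threshold functions \cite{adv}. Undetectable backdoors obstruct the certification of a given model \cite{gkvz}. These results leave a learner free to output a different kind of classifier. The lower bounds of \cite{blpr,dnv} do cover arbitrary outputs. They use cryptographic assumptions or the statistical query model, and their efficient robust classifier depends on a secret. Our instances have no secret classifier, and their non-robust version is an ordinary SVM.

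Our reduction starts from smooth label cover \cite{khot,grsw}. The passage to a linear subspace in Lemma~\ref{lem:enc} follows \cite{grsw,brs}, and the last step of Lemma~\ref{lem:sel} is Selman's argument on selective sets \cite{sel}.

\section{Problem Setup}\label{sec3}
Examples $(x,y)\in\R^d\times\{-1,1\}$ are drawn independently from a distribution $P$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $l(t)=\max\{0,1-t\}$ for the hinge loss. A network with $H$ hidden layers is
\[
h(x)=\ip{a}{\Phi(x)},\qquad \Phi(x)=\sigma_H(A_H\cdots\sigma_1(A_1x)).
\]
Each $\sigma_i$ applies $\rho_i$-Lipschitz functions coordinatewise. The functions may differ between units, so they absorb all biases. Given the hidden layers, the hypothesis class is $\mathcal H=\{\ip{a}{\Phi}:\|a\|\le B\}$. We assume that
\[
B\prod_{i=1}^H\rho_i\|A_i\|\le L,\qquad B\|\Phi(x)\|\le M\quad\text{on the support of }P,
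\]
and call the first quantity the \emph{spectral product}. Every $h\in\mathcal H$ is $L$-Lipschitz.

\begin{definition}[Adversarial Risk]
The worst-case margin and the adversarial risk of $g:\R^d\to\R$ at radius $r$ are
\[
m_r(g;x,y)=\inf_{\|\delta\|\le r}y\,g(x+\delta),\qquad R_P(g,r)=\E_P\,l\big(m_r(g;x,y)\big).
\]
The adversarial error of a classifier at radius $r$ is the probability that it assigns the label $-y$ to some point within distance $r$ of $x$.
\end{definition}
The adversarial error of $\operatorname{sign}g$ is at most $R_P(g,r)$.

\begin{definition}[Attainable Radius]\label{def:att}
Fix positive rationals $L,\epsilon$ and a family of architectures. A radius $r$ is attainable if there is a randomized algorithm with the following properties. It receives $\Phi,B,M$ and samples from $P$. It runs in time polynomial in $M$ and in the bit lengths of $\Phi$, $B$ and an example, and outputs a circuit computing a classifier. Whenever some $h\in\mathcal H$ has $R_P(h,\epsilon)=0$, the expected adversarial error of the output at radius $r$ is at most $1/3$.
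\end{definition}
This definition asks little of the learner, which strengthens the lower bounds. In particular, the polynomial may depend on $L$ and $\epsilon$ in any way. Our upper bounds are agnostic, and polynomial in $L\epsilon$ as well. In stating them we treat arithmetic, leading eigenvectors and one-dimensional Gaussian integrals of the activations as exact steps. The integrals have closed forms for ReLUs and cosines.

Since $R_P(h,r)\le R_P(h,0)+Lr$, ordinary SVM training attains the radius $1/(4L)$ at every depth. This is the baseline that we try to beat.

\section{Main Results}\label{sec4}
The upper bound rests on one choice. Averaging $h$ over any noise of length about $\epsilon$ preserves its robust margins, so we are free to shape the noise. We spend it in the directions in which the hidden units could jointly create curvature.

In Sections~\ref{s41}--\ref{s43} there is one hidden layer,
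\[
h(x)=\sum_{j=1}^m a_j\sigma_j(\ip{w_j}{x}),\qquad \|a\|\,\|W\|\le L,
\]
where $W$ has rows $w_j$ and, after rescaling $a$, every $\sigma_j$ is $1$-Lipschitz. Let $\Lambda=L\epsilon$, fix an accuracy $0<\alpha\le\Lambda$, and set
\begin{equation}\label{eq:par}
\beta=\ln\frac{e\Lambda}{\alpha},\qquad \tau=\frac{\epsilon}{8\sqrt\beta},\qquad
r=\sqrt{\frac{\alpha\tau}{5L}}=\beta^{-1/4}\sqrt{\frac{\alpha\epsilon}{40L}}.
\end{equation}
Then $\beta\ge1$ and $r\le\epsilon/2$. For a covariance matrix $\Sigma$, let $h_\Sigma(x)=\E\,h(x+\xi)$ with $\xi\sim N(0,\tau^2\Sigma)$.

\subsection{Dimension-free Smoothing}\label{s41}
\begin{lemma}\label{lem:cov}
With at most $d$ leading eigenvector computations, one can find $\Sigma$ such that $\tr\Sigma\le2$ and
\[
\|\nabla^2h_\Sigma(x)\|\le 5L/\tau\qquad\text{for all }x\in\R^d.
\]
\end{lemma}
\begin{proof}
Units with $w_j=0$ are constant, and we omit them. For $\Sigma\succeq I/d$, define
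\[
s_j=\sqrt{w_j^\top\Sigma w_j},\qquad \Gamma(\Sigma)=\sum_j\frac{|a_j|}{s_j}w_jw_j^\top,\qquad F(\Sigma)=\sum_j|a_j|s_j .
\]
Smoothing replaces $\sigma_j(t)$ by $\E\,\sigma_j(t+\tau s_jZ)$, with $Z$ standard normal. The second derivative of this function is $\E[\sigma_j'(t+\tau s_jZ)Z]/(\tau s_j)$, which is at most $1/(\tau s_j)$ in absolute value. Hence $-\Gamma/\tau\preceq\nabla^2h_\Sigma\preceq\Gamma/\tau$, and it suffices to achieve $\|\Gamma\|\le5L$.

Start with $\Sigma=I/d$. While $\|\Gamma(\Sigma)\|>5L$, take a leading unit eigenvector $u$ of $\Gamma(\Sigma)$ and add $uu^\top/d$ to $\Sigma$. This raises $s_j^2$ by $\ip{w_j}{u}^2/d\le s_j^2$, so it raises $s_j$ by at least $\ip{w_j}{u}^2/(3ds_j)$. Therefore $F$ increases by at least
\[
\frac{u^\top\Gamma u}{3d}>\frac{5L}{3d}.
\]
On the other hand, the Cauchy--Schwarz inequality gives
\[
F(\Sigma)\le\|a\|\sqrt{\tr(W\Sigma W^\top)}\le L\sqrt{\tr\Sigma}.
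\]
After $d$ updates we would have $\tr\Sigma=2$ and $F>5L/3>\sqrt2L$. So the procedure stops earlier.
\end{proof}

The next lemma holds for every covariance of bounded trace. This matters for learning, where the covariance is chosen for one network and applied to another.

\begin{lemma}\label{lem:keep}
If $h$ is $L$-Lipschitz, $\tr\Sigma\le2$ and $\|x'-x\|\le\epsilon/2$, then
\[
y\,h_\Sigma(x')\ge m_\epsilon(h;x,y)-\alpha .
\]
\end{lemma}
\begin{proof}
Diagonalizing $\Sigma$ and using Jensen's inequality, $\E e^{\|\xi\|^2/(8\tau^2)}\le\E e^{Z^2/4}=\sqrt2$. Thus
\begin{equation}\label{eq:tail}
\Pr[\|\xi\|>\epsilon/2]\le\sqrt2\,e^{-2\beta}.
\end{equation}
The point $x'+\xi$ is within $(\|\xi\|-\epsilon/2)_+$ of the ball of radius $\epsilon$ around $x$. By Cauchy--Schwarz, the margin lost is at most
\[
L\,\E(\|\xi\|-\epsilon/2)_+\le L\big(2\tau^2\cdot\sqrt2e^{-2\beta}\big)^{1/2}\le2L\tau e^{-\beta}\le\alpha.\qedhere
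\]
\end{proof}

\subsection{Transport Map}
For differentiable $g$, define $T_g(x,y)=x-ry\,\nabla g(x)/\|\nabla g(x)\|$, with $T_g(x,y)=x$ if the gradient vanishes.

\begin{lemma}\label{lem:map}
If $\|\nabla^2g\|\le\alpha/r^2$ everywhere, then
\[
\big|m_r(g;x,y)-\big(yg(x)-r\|\nabla g(x)\|\big)\big|\le\frac\alpha2,\qquad
y\,g(T_g(x,y))\le m_r(g;x,y)+\alpha .
\]
\end{lemma}
\begin{proof}
On the ball of radius $r$ around $x$, the function $yg$ is within $\alpha/2$ of its linearization at $x$. The linearization has minimum $yg(x)-r\|\nabla g(x)\|$, attained at $T_g(x,y)$.
\end{proof}
By \eqref{eq:par}, $5L/\tau=\alpha/r^2$. So this lemma applies to the function built in Lemma~\ref{lem:cov}.

\subsection{Adversarial Risk Bounds}\label{s43}
We first treat a given network, both of whose layers may have been trained in any way.

\begin{theorem}\label{thm:cert}
Let $h$ have one hidden layer and spectral product at most $L$. Let $g=h_\Sigma$ with $\Sigma$ from Lemma~\ref{lem:cov}, and define
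\[
U_P(g)=\E_P\,l\big(yg(x)-r\|\nabla g(x)\|\big)+\frac\alpha2 .
\]
Then, with $r$ as in \eqref{eq:par}, every distribution $P$ satisfies
\[
R_P(g,r)\le U_P(g)\le R_P(h,\epsilon)+2\alpha .
\]
\end{theorem}
\begin{proof}
The loss is nonincreasing and $1$-Lipschitz, so the first inequality follows from Lemma~\ref{lem:map}. For the second, Lemmas~\ref{lem:map} and~\ref{lem:keep} give
\[
yg(x)-r\|\nabla g(x)\|\ge m_r(g;x,y)-\alpha/2\ge m_\epsilon(h;x,y)-3\alpha/2.\qedhere
\]
\end{proof}
The network $g$ has the weights of $h$, and only its activations have changed. The bound $U_P(g)$ costs one forward and one backward pass per example, and can be estimated on held-out data.

We now compare it with the penalty of \cite{tzt}. Let $P_n$ be the empirical distribution of $(x_i,y_i)_{i\le n}$. With labels held fixed, their constant $\lambda^+$ is the least $\lambda$ such that $l(y_ih(x'))-l(y_ih(x_i))\le\lambda\|x'-x_i\|$ for all $i$ and $x'$. It is at most $L$.

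\begin{corollary}\label{cor:gm}
Given $r>0$ and $0<\lambda\le L$, apply Theorem~\ref{thm:cert} with $\alpha=r\sqrt{40\lambda L}\,\ln^{1/4}(eL/\lambda)$ and $\epsilon=\alpha/\lambda$. Then $R_{P_n}(g,r)\le U_{P_n}(g)$. If $\lambda\ge\lambda^+$, then also
\[
U_{P_n}(g)\le\frac1n\sum_{i=1}^nl(y_ih(x_i))+19\,\ln^{1/4}(eL/\lambda)\,\sqrt{\lambda L}\;r .
\]
\end{corollary}
\begin{proof}
These values satisfy \eqref{eq:par} and $\alpha\le\Lambda$. If $\lambda\ge\lambda^+$, then $R_{P_n}(h,\epsilon)\le R_{P_n}(h,0)+\alpha$. Finally, $3\sqrt{40}<19$.
\end{proof}

\begin{remark}
The first inequality is valid for every $\lambda$, so one can search a dyadic grid without knowing $\lambda^+$. Thus the discount proposed in \cite{tzt} can be made rigorous after smoothing, with a factor of about $\sqrt{\lambda^+/L}$.
\end{remark}

For learning, we choose the covariance afresh at every step. Let $a_1=0$. For $t=1,\dots,n$:
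\begin{enumerate}
\item Apply Lemma~\ref{lem:cov} to $\ip{a_t}{\Phi}$ to obtain $\Sigma_t$. Put $\Phi_t=\Phi_{\Sigma_t}$ and $g_t=\ip{a_t}{\Phi_t}$.
\item Draw $(x_t,y_t)\sim P$, and let $x_t'=T_{g_t}(x_t,y_t)$.
\item Take a subgradient step on $f_t(a)=l(y_t\ip{a}{\Phi_t(x'_t)})$ with step size $B^2/((M+\Lambda)\sqrt n)$, and project onto $\{\|a\|\le B\}$ to obtain $a_{t+1}$.
\end{enumerate}
The output is $\bar g=\frac1n\sum_tg_t$.

\begin{theorem}\label{thm:learn}
For every distribution $P$, with $r$ as in \eqref{eq:par},
\[
\E\,R_P(\bar g,r)\le\inf_{h\in\mathcal H}R_P(h,\epsilon)+2\alpha+\frac{M+\Lambda}{\sqrt n}.
\]
In particular, for one hidden layer and $\Lambda\ge2$, the radius $c\sqrt{\epsilon/L}\,(\ln\Lambda)^{-1/4}$ is attainable, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
The functions $f_t$ are convex. Since $r+\E\|\xi\|\le\epsilon$, their subgradients have norm at most
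\[
\|\Phi_t(x_t')\|\le\|\Phi(x_t)\|+\epsilon\|W\|\le(M+\Lambda)/B.
\]
Fix $h=\ip{a}{\Phi}\in\mathcal H$. The regret bound for online gradient descent \cite{zin} gives
\[
\sum_tf_t(a_t)\le\sum_tf_t(a)+(M+\Lambda)\sqrt n .
\]
Lemma~\ref{lem:map}, applied to $g_t$, and Lemma~\ref{lem:keep}, applied to $h$ and $\Sigma_t$, give
\[
l(m_r(g_t;x_t,y_t))\le f_t(a_t)+\alpha,\qquad f_t(a)\le l(m_\epsilon(h;x_t,y_t))+\alpha .
\]
Combine these inequalities and take expectations. The function $g_t$ is independent of $(x_t,y_t)$ and $R_P(\cdot,r)$ is convex, which proves the bound. For the last claim, take $\alpha=1/10$ and $n\ge100(M+\Lambda)^2$.
\end{proof}

\begin{remark}
The average $\bar g$ obeys the same curvature bound as each $g_t$. So the learned classifier comes with the certificate $R_P(\bar g,r)\le U_P(\bar g)\le R_P(\bar g,r)+\alpha$.
\end{remark}

\subsection{Matching Lower Bounds}\label{s44}
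A hard-to-find attack is not enough to defeat an improper learner, because the attacked input may reveal that it has been attacked. We need a short translation that carries one class onto the other. It will exist when a given formula is satisfiable, and the classes will be samplable without knowing it.

An array $e\in\R^{V\times[p]}$ consists of blocks $e_v\in\R^p$. Write $\mu_v(e)=\sum_ie_{v,i}$ and
\[
|e|^2=\E_v\big[\|e_v\|^2+\mu_v(e)^2\big],
\]
where $v$ is uniform in $V$. Call an array \emph{one-hot} if every block is a standard basis vector.

\begin{lemma}\label{lem:enc}
For every $\eta\in(0,1)$ there are an integer $p$ and a polynomial-time map from Boolean formulas to a set $V$ and rational matrices $G:\R^{V\times[p]}\to\R^d$ and $A:\R^d\to\R^{V\times[p]}$ with the following properties.
\begin{enumerate}
\item[(i)] $AG=I$, and $|A\delta|\le\|\delta\|$ for all $\delta$.
\item[(ii)] If the formula is satisfiable, some one-hot array $c$ has $\|Gc\|=\sqrt2$.
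\item[(iii)] If it is unsatisfiable, then $\Pr_v\big[\|(A\delta)_v\|_\infty>\eta\|\delta\|\big]\le\eta$ for all $\delta$.
\end{enumerate}
For any two formulas, the set $V$ can be taken to be the same.
\end{lemma}
We prove this lemma in Appendix~\ref{app:enc}.

Let $T$ be the least power of two above $100|V|$. For $y\in\{-1,1\}$, let $\mathcal N_y$ be the law of the integer array $\nu$ whose entries $\nu_{v,i}$ with $i\ge2$ are independent and uniform on $\{1,\dots,T\}$, and whose remaining entries are determined by
\[
\mu_v(\nu)=(1+y)/2\qquad\text{for every }v.
\]
Subtracting $yc$, for a one-hot $c$, switches all block sums and shifts at most $|V|$ free entries by one. Hence
\begin{equation}\label{eq:shift}
\nu\sim\mathcal N_y\quad\Longrightarrow\quad d_{\rm TV}\big(\operatorname{law}(\nu-yc),\,\mathcal N_{-y}\big)\le1/100 .
\end{equation}
We say that a network $h$ \emph{decodes to radius $D$} if $y\,h(G\nu+\delta)\ge1$ for both $y$, all $\nu$ in the support of $\mathcal N_y$, and all $\|\delta\|\le D$.

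\begin{lemma}\label{lem:sel}
Fix $\eta,D,L_0$. Suppose that from $(V,A)$ one can build, in polynomial time, a network that decodes to radius $D$ whenever the formula is unsatisfiable. Suppose that its architecture and the bounds on its layer norms depend only on $|V|$, that these bounds give spectral product at most $L_0$, and that $M$ is polynomially bounded. Then, unless $\NP=\RP$, for every rational $\kappa>0$ the radius $\sqrt2\kappa$ is not attainable for this family with $L\ge L_0/\kappa$ and $\epsilon\le\kappa D$.
\end{lemma}
\begin{proof}
By rescaling the input we may take $\kappa=1$. Given formulas $\varphi_1,\varphi_2$, build matrices $G_1,G_2$ and networks $h_1,h_2$ with a common $V$. Place the hidden layers side by side, using block-diagonal weights. The layer norm bounds are unchanged, and $\mathcal H$ contains both $h_1(x^1)$ and $h_2(x^2)$. Let $P$ be the law of
\[
\big((G_1\nu^1,G_2\nu^2),\,y\big),
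\]
where $y$ is uniform and $\nu^1,\nu^2\sim\mathcal N_y$ are independent given $y$. Run the supposed learner on $P$, within its time bound, to obtain a classifier $g$. Then draw a fresh uniform $y$, draw $\nu^1\sim\mathcal N_y$ and $\nu^2\sim\mathcal N_{-y}$, and evaluate $g$ at $(G_1\nu^1,G_2\nu^2)$. Discard $\varphi_1$ if the answer is $y$, and discard $\varphi_2$ otherwise.

Suppose that $\varphi_1$ is unsatisfiable and $\varphi_2$ is satisfiable. Then $R_P(h_1,D)=0$, so the learner's guarantee applies. Let $c$ be as in Lemma~\ref{lem:enc}(ii) for $\varphi_2$. The perturbation $(0,-yG_2c)$ has length $\sqrt2$. By \eqref{eq:shift}, it turns $P$ into a distribution within $1/100$ of our test distribution. So we discard $\varphi_1$ with probability at least $2/3-1/100$. The opposite case is symmetric.

Repeating the test and taking a majority, we can therefore keep a satisfiable formula out of any pair that contains one, with exponentially small error. Apply this to the two restrictions of a formula at one variable, then at the next, and so on. For a satisfiable formula this finds a satisfying assignment with high probability. Hence $\NP=\RP$.
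\end{proof}
The reduction knows $h_1$ and $h_2$, so it may as well give both to the learner. It remains to build decoders with small spectral product.

\begin{theorem}\label{thm:deep}
Assume $\NP\ne\RP$. For networks with two hidden layers and for all $L,\epsilon>0$, the radius $15/L$ is not attainable. This holds even when all activations are cosines, up to affine changes.
\end{theorem}
\begin{proof}
Let $\sigma(t)=(1-\cos\pi t)/2$. With $\chi$ uniform on $\{-1,1\}^p$, define
\[
h(x)=-2\,\E_v\E_\chi\cos\Big(\pi\sum_i\chi_i\,\sigma\big((Ax)_{v,i}\big)\Big)
=-2\,\E_v\prod_i\cos\big(\pi\sigma((Ax)_{v,i})\big).
\]
The first expression is a network with two hidden layers. Its first matrix has norm at most $\sqrt{|V|}$ by (i). Its second matrix has orthogonal columns of length $2^{p/2}$, and its output vector has length $2/\sqrt{|V|2^p}$. The activations have Lipschitz constants $\pi/2$ and $\pi$. So the spectral product is at most $\pi^2<10$.

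Suppose the formula is unsatisfiable. Let $\|\delta\|\le D$ and $e=A\delta$. For an integer $k$ we have $\cos(\pi\sigma(k+t))=(-1)^k\cos(\pi\sigma(t))$, and therefore
\[
y\,h(G\nu+\delta)=2\,\E_v\prod_i\cos\big(\pi\sigma(e_{v,i})\big).
\]
For any reals $t_i$, we have $\prod_i\cos t_i=\E_\chi\cos\sum_i\chi_it_i\ge1-\frac12\sum_it_i^2$. As $\sigma(t)\le\pi^2t^2/4$, the product for block $v$ is at least $1-31\|e_v\|_\infty^2\|e_v\|^2$. It is also at least $-1$. By (i) and (iii),
\[
y\,h(G\nu+\delta)\ge2\big(1-2\eta-31\eta^2D^4\big).
\]
For any fixed $D$, this is at least $1$ when $\eta$ is small. Apply Lemma~\ref{lem:sel} with $\kappa=10/L$ and $D=\epsilon/\kappa$.
\end{proof}

By Theorem~\ref{thm:learn}, we cannot expect such a decoder with one hidden layer. The next construction comes as close as that theorem permits.

\begin{theorem}\label{thm:shallow}
Assume $\NP\ne\RP$. There is an absolute constant $C$ such that, for networks with one hidden layer and $\Lambda=L\epsilon\ge C$, the radius $C\sqrt{\epsilon/L}\,(\ln\Lambda)^{1/4}$ is not attainable.
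\end{theorem}
\begin{proof}
Let $D$ be a large integer, and set
\[
k=\lceil3072D^2\ln D\rceil,\qquad q=D^8,\qquad \eta=D^{-6}q^{-2q}.
\]

\emph{The weights.} We define a random integer array $\omega$ in three steps. Choose $N$ uniformly from $\{q^2,q^4,\dots,q^{2q}\}$. Choose independent uniform blocks $v_1,\dots,v_N$. Choose independent Bernoulli variables $b_{j,i}$ of mean $1/(kN)$, for $j\le N$ and $i\le p$. Then $\omega$ is given by
\[
\ip{\omega}{e}=\sum_{j,i}b_{j,i}\,e_{v_j,i}.
\]
Given $N$ and the blocks, this sum has mean $\frac1{kN}\sum_j\mu_{v_j}(e)$ and variance at most $\frac1{kN}\sum_j\|e_{v_j}\|^2$. Consequently,
\begin{equation}\label{eq:mom}
k\,\E\ip{\omega}{e}=\E_v\,\mu_v(e),\qquad \E\ip{\omega}{e}^2\le|e|^2/k .
\end{equation}

\emph{The network.} Let $\tri$ be the $1$-periodic function equal to $t$ on $[-1/4,1/4]$ and to $1/2-t$ on $[1/4,3/4]$. The staircase $\psi(t)=t-\tri(t)$ is $2$-Lipschitz, vanishes on $[-1/4,1/4]$, and satisfies $\psi(t+1)=\psi(t)+1$. Define
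\begin{equation}\label{eq:net}
h(x)=4k\,\E_\omega\,\psi(\ip{\omega}{Ax})-2 .
\end{equation}
For fixed $D$, the probabilities of $\omega$ have a common denominator $m$ that is polynomial in $|V|$. Thus $h$ is a network with $m$ units, activation $\psi-1/(2k)$, and output weights $4k/m$. By \eqref{eq:mom} and (i), its weight matrix has norm at most $\sqrt{m/k}$. So the spectral product is at most $8\sqrt k$. The bound $M$ is polynomial, because the entries of $\nu$ are.

\emph{Few units feel a perturbation.} Suppose the formula is unsatisfiable, and let $e=A\delta$ with $\|\delta\|\le D$. We claim that
\begin{equation}\label{eq:few}
\Pr_\omega\big[|\ip{\omega}{e}|>1/4\big]\le6D^{-6}.
\end{equation}
Put $X_v=\|e_v\|^2+\mu_v(e)^2$, so that $\E_vX_v\le D^2$, and let $\bar X=\frac1N\sum_jX_{v_j}$. The adversary may concentrate its budget on few blocks, and the random choice of $N$ is there to counter this. We split the terms of $\bar X$ by size.
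\begin{itemize}
\item By Markov's inequality and a union bound, some $X_{v_j}$ exceeds $Nq$ with probability at most $D^2/q$.
\item The intervals $(N/q,Nq]$ are disjoint for the $q$ values of $N$. So the terms in this interval contribute at most $D^2/q$ to $\bar X$ in expectation. They contribute more than $1$ with probability at most $D^2/q$.
\item Given $N$, the contribution of the terms not exceeding $N/q$ has mean at most $D^2$ and variance at most $D^2/q$. It exceeds $D^2+1$ with probability at most $D^2/q$.
\end{itemize}
By (iii), some chosen block has an entry larger than $\eta D$ in absolute value with probability at most $\eta q^{2q}=D^{-6}$. So outside an event of probability $4D^{-6}$, there is no such entry and $\bar X\le3D^2$. Condition on such a choice of $N$ and the blocks. Then $\ip{\omega}{e}$ has variance at most $3D^2/k$, and mean at most $\sqrt{\bar X}/k\le1/8$ in absolute value. By Bernstein's inequality, it deviates from its mean by more than $1/8$ with probability at most
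\[
2\exp\Big(-\frac{1/64}{2(3D^2/k+\eta D/24)}\Big)\le2\exp\Big(-\frac{k}{512D^2}\Big)\le2D^{-6}.
\]
This proves \eqref{eq:few}.

\emph{Decoding.} Since $\ip{\omega}{\nu}$ is an integer, \eqref{eq:mom} gives
\[
h(G\nu+\delta)=2y+4k\,\E\,\psi(\ip{\omega}{e}).
\]
We have $|\psi(t)|\le2|t|\mathbf 1_{\{|t|>1/4\}}$. By Cauchy--Schwarz, \eqref{eq:mom} and \eqref{eq:few}, the last term has absolute value at most $8\sqrt{6k}\,D^{-2}$. This is below $1$ for large $D$, so $h$ decodes to radius $D$.

Finally, take the largest $D$ with $8D\sqrt k\le\Lambda$, and apply Lemma~\ref{lem:sel} with $\kappa=\epsilon/D$. This $D$ is of order $\sqrt\Lambda\,(\ln\Lambda)^{-1/4}$, so the radius $\sqrt2\epsilon/D$ is of the stated order.
\end{proof}

\begin{remark}
The constant $1/3$ in Definition~\ref{def:att} can be replaced in both theorems by any constant below $1/2$, by enlarging $T$. A constant classifier has adversarial error $1/2$ on these distributions. The dimension of the hard instances is very large compared with $\Lambda$, so they do not conflict with the radius $\epsilon/\sqrt d$ of randomized smoothing.
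\end{remark}

\section{Example Bounds}\label{sec5}
We now apply the method to kernel SVMs and to ReLU networks.

\subsection{Support Vector Machines}
Consider a shift-invariant kernel given by finitely many Fourier features \cite{rr},
\[
K(x,x')=\sum_{j=1}^m\theta_j\cos\ip{w_j}{x-x'},\qquad\theta_j>0,\quad\sum_j\theta_j=1 .
\]
Its feature map is $\Phi(x)=\big(\sqrt{\theta_j}\cos\ip{w_j}{x},\sqrt{\theta_j}\sin\ip{w_j}{x}\big)_j$, and we take $\mathcal H=\{\ip{a}{\Phi}:\|a\|\le\Lambda\}$. The frequencies are unrestricted, so no Lipschitz bound is assumed. In Definition~\ref{def:att}, the fixed parameters are now $\Lambda$ and $\epsilon$.

\begin{corollary}\label{cor:svm}
Let $0<\alpha\le\Lambda$ and $r=\frac{\epsilon}{16}\sqrt{\alpha/(\Lambda\ln(e\Lambda/\alpha))}$. A polynomial-time algorithm outputs $\bar g$ such that, for every $P$,
\[
\E\,R_P(\bar g,r)\le\inf_{h\in\mathcal H}R_P(h,\epsilon)+2\alpha+\frac{\Lambda}{\sqrt n}.
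\]
Conversely, if $\NP\ne\RP$ and $\Lambda\ge C$, the radius $C\epsilon\sqrt{\ln\Lambda/\Lambda}$ is not attainable for this family of kernels. Here $C$ is an absolute constant.
\end{corollary}
Appendix~\ref{app:svm} contains the proof. The statistical term $\Lambda/\sqrt n$ is the usual one for an SVM without an adversary.

\subsection{Neural Networks}
Theorems~\ref{thm:cert} and~\ref{thm:learn} apply as stated to ReLU networks with one hidden layer. For deep ReLU networks, we obtain the following bound.

\begin{corollary}\label{cor:relu}
Assume $\NP\ne\RP$. For ReLU networks with biases and unrestricted depth, and for all $L,\epsilon>0$, the radius $6/L$ is not attainable.
\end{corollary}
Appendix~\ref{app:relu} contains the proof. Since $1/(4L)$ is attainable, the spectral bound is optimal in the worst case within a factor $24$.

\begin{remark}
Theorem~\ref{thm:cert} extends to multi-class problems, with a radius that does not depend on the number of classes. If a vector-valued network with one hidden layer has spectral product $L$, each difference $h_y-h_{y'}$ has spectral product at most $\sqrt2L$. Smooth each unordered pair with its own covariance, obtaining $g_{yy'}=-g_{y'y}$, and predict $\arg\max_y\min_{y'\ne y}g_{yy'}$. At most one class has a positive minimum. The pointwise inequalities in the proof hold for every $y'$, and hence for the minimum over $y'$.
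\end{remark}

\section{Conclusions}\label{sec6}
We have determined how far efficient algorithms can go beyond the Lipschitz penalty. With one hidden layer they reach the geometric mean of the Lipschitz radius and the true radius, and no further, up to a factor $\sqrt{\ln\Lambda}$. With two hidden layers they gain at most a constant factor in the worst case.

The results have some limits. Theorem~\ref{thm:learn} trains only the output layer, although Theorem~\ref{thm:cert} certifies networks trained in any way. The lower bound for one hidden layer uses a staircase activation, and the one for SVMs uses a kernel that is part of the input. A better exponent may be possible for shallow ReLU networks or for one fixed kernel, such as the Gaussian. It would also be of interest to remove the logarithmic gap and to treat non-Euclidean adversaries.

\appendix
\section{Proof of Lemma~\ref{lem:enc}}\label{app:enc}
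A label cover instance is a regular multigraph on $V$ in which each edge $f=\{u,v\}$ carries maps $\pi_{fu},\pi_{fv}:[p]\to[p']$. A labeling $V\to[p]$ satisfies $f$ if the two labels have the same image. We use the following theorem of \cite{grsw}; see also \cite{brs}.

\begin{proposition}
For all $\zeta,\gamma>0$ there are integers $p,p'$, an integer $t$ depending only on $\zeta$, and a polynomial-time reduction from SAT to label cover with these properties.
\begin{itemize}
\item If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\zeta$ fraction of the edges.
\item For each vertex $v$ and labels $i\ne i'$, a random edge $f$ at $v$ has $\pi_{fv}(i)=\pi_{fv}(i')$ with probability at most $\gamma$.
\item Every fiber of every map $\pi_{fv}$ has at most $t$ elements.
\item Every set of $\varrho|V|$ vertices contains at least a $\varrho^2/2$ fraction of the edges.
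\end{itemize}
\end{proposition}

Let $\mathcal L\subset\R^{V\times[p]}$ be the subspace defined by
\[
\sum_{i:\,\pi_{fu}(i)=j}e_{u,i}=\sum_{i:\,\pi_{fv}(i)=j}e_{v,i}\qquad\text{for all edges }f=\{u,v\}\text{ and }j\in[p'].
\]
A satisfying labeling gives a one-hot array in $\mathcal L$. Put $\vartheta=\eta/2$. We claim that for suitable $\zeta,\gamma$ and an unsatisfiable formula,
\begin{equation}\label{eq:flat}
e\in\mathcal L,\quad\E_v\|e_v\|^2\le1\quad\Longrightarrow\quad\Pr_v[\|e_v\|_\infty>\vartheta]\le\vartheta .
\end{equation}
Suppose not. By Markov's inequality, the set $V'$ of vertices with $\|e_v\|_\infty>\vartheta$ and $\|e_v\|^2\le2/\vartheta$ has density at least $\vartheta/2$. For $v\in V'$, let
\[
I_v=\{i:|e_{v,i}|\ge\vartheta/2\},\qquad J_v=\{i:|e_{v,i}|\ge\vartheta/(4t)\}.
\]
Then $|I_v|\le8/\vartheta^3$ and $|J_v|\le32t^2/\vartheta^3$. Call an edge $f$ inside $V'$ good if $\pi_{fv}$ is injective on $J_v$ at both endpoints $v$. The fraction of good edges is at least
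\[
\vartheta^2/8-\gamma\,(32t^2/\vartheta^3)^2 .
\]
Choose $\zeta<\vartheta^8/1024$, which fixes $t$. Then choose $\gamma$ so that this fraction is at least $\vartheta^2/16$.

On a good edge $\{u,v\}$, take $i$ with $|e_{u,i}|>\vartheta$. The other entries in its fiber lie outside $J_u$, so the fiber sum exceeds $3\vartheta/4$ in absolute value. The matching fiber at $v$ has the same sum and at most one element of $J_v$. It must therefore contain an element of $I_v$. Now label each $v\in V'$ independently and uniformly from $I_v$. In expectation this satisfies at least a fraction $(\vartheta^2/16)(\vartheta^3/8)^2>\zeta$ of the edges. This contradiction proves \eqref{eq:flat}.

Repeating all blocks equally often, and requiring the copies to be equal, preserves both properties of $\mathcal L$. So we may assume that $|V|$ is a perfect square, and that it is the same for two given formulas.

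Let $J$ be the rational matrix with $Je=|V|^{-1/2}(e_v,\mu_v(e))_{v\in V}$, so that $\|Je\|=|e|$. Let $J^+$ be its pseudoinverse. Let $\Pi$ be the projection onto $\mathcal L$ that is orthogonal for $|\cdot|$, and let $S=\lceil\vartheta^{-3/2}\rceil$. Define
\[
G=J\big(\Pi+S(I-\Pi)\big),\qquad A=\big(\Pi+S^{-1}(I-\Pi)\big)J^+ .
\]
These matrices are rational and computable in polynomial time. We have $AG=I$ and $|A\delta|\le|J^+\delta|\le\|\delta\|$, which is (i). A one-hot $c\in\mathcal L$ has $\|Gc\|=|c|=\sqrt2$, which is (ii). For $\|\delta\|=1$, write $A\delta=e+e'$ with $e\in\mathcal L$, $|e|\le1$ and $|e'|\le1/S$. Markov's inequality gives $\Pr_v[\|e'_v\|_\infty>\vartheta]\le(S\vartheta)^{-2}\le\vartheta$. Together with \eqref{eq:flat}, this is (iii). \qed

\section{Proof of Corollary~\ref{cor:svm}}\label{app:svm}
\emph{Upper bound.} Define $\beta$ and $\tau$ as in \eqref{eq:par}. The stated radius satisfies $\alpha/r^2=4\Lambda/\tau^2$ and $r\le\epsilon/2$. By Cauchy--Schwarz, every $h\in\mathcal H$ can be written as
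\[
h(x)=\sum_jc_j\cos(\ip{w_j}{x}+b_j),\qquad c_j\ge0,\quad\sum_jc_j\le\Lambda .
\]
Since $|h|\le\Lambda$, inequality \eqref{eq:tail} gives the conclusion of Lemma~\ref{lem:keep}: the margin lost is at most $2\sqrt2\Lambda e^{-2\beta}\le\alpha$.

We next replace Lemma~\ref{lem:cov}, again omitting zero frequencies. Smoothing multiplies the $j$th term by $e^{-\tau^2s_j^2/2}\le(\tau s_j)^{-2}$. So $\|\nabla^2h_\Sigma\|\le\|\Gamma\|/\tau^2$, where we now put
\[
\Gamma(\Sigma)=\sum_j\frac{c_j}{s_j^2}w_jw_j^\top,\qquad F(\Sigma)=\sum_jc_j\ln\frac{d\,s_j^2}{\|w_j\|^2}.
\]
Start with $\Sigma=I/d$, where $F=0$. Make the same update as before while $\|\Gamma\|\tr\Sigma>4\Lambda$. As $\ln(1+t)\ge t/2$ on $[0,1]$, an update raises $F$ by at least $2\Lambda/(d\tr\Sigma)$. It raises $\ln\tr\Sigma$ by at most $1/(d\tr\Sigma)$. Thus, throughout,
\[
2\Lambda\ln\tr\Sigma\le F(\Sigma)\le\Lambda\ln(d\tr\Sigma).
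\]
Hence $\tr\Sigma\le d$, and the procedure stops within $d^2$ updates. Dividing the final $\Sigma$ by its trace gives $\|\Gamma\|\le4\Lambda$, so Lemma~\ref{lem:map} applies.

Finally, $\|\Phi_t\|\le1$ everywhere. With step size $\Lambda/\sqrt n$, the regret is at most $\Lambda\sqrt n$. The proof of Theorem~\ref{thm:learn} now gives the bound.

\medskip\noindent
\emph{Lower bound.} Let $\mu(x)=\E_v\,\mu_v(Ax)$, a linear function of $x$. By \eqref{eq:mom}, the network \eqref{eq:net} equals $4(\mu(x)-1/2)-4k\,\E\tri(\ip{\omega}{Ax})$. Within distance $D$ of the data, $|\mu(x)-1/2|\le2D$. There it therefore equals
\[
32D\,\tri\Big(\frac{\mu(x)-1/2}{8D}\Big)-4k\,\E_\omega\tri(\ip{\omega}{Ax}).
\]
The series $\tri(t)=\frac2{\pi^2}\sum_{j\ge0}(-1)^j\sin(2\pi(2j+1)t)/(2j+1)^2$ has coefficients whose absolute values sum to $1/4$. Truncate it so that the displayed function changes by at most $1/2$, and double the result. We obtain a polynomial-size sum $\sum_jc_j\cos(\ip{w_j}{x}+b_j)$ with $c_j>0$ and $\sum_jc_j\le2(8D+k)\le4k$. It decodes to radius $D$ when the formula is unsatisfiable.

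For the kernel with $\theta_j=c_j/\sum_ic_i$, this function has norm at most $\sum_jc_j\le4k$. In Lemma~\ref{lem:sel}, combine the two formulas by averaging their kernels, each acting on its own half of the input. Both decoders then have norm at most $4\sqrt2k\le6k$. Take the largest $D$ with $6k\le\Lambda$, and $\kappa=\epsilon/D$. Then $D$ is of order $\sqrt{\Lambda/\ln\Lambda}$, and the radius $\sqrt2\epsilon/D$ is not attainable. \qed

\section{Proof of Corollary~\ref{cor:relu}}\label{app:relu}
We first build a decoder from absolute values and affine contractions, and then simulate the absolute value by ReLUs.

Within distance $D$ of the data, the entries of $Ax$ lie in $[-2^q,2^q]$ for some $q\ge1$ with $2^q$ polynomial in $|V|$. To each entry apply $t\mapsto|t|$, then $t\mapsto|t-2^j|$ for $j=q-1,\dots,1$, and finally $t\mapsto|t-1|-1/2$. The composition is $1/2-\operatorname{dist}(t,2\mathbb Z)$. It always lies in $[-1/2,1/2]$, and at $\nu_{v,i}+e_{v,i}$ it equals $(-1)^{\nu_{v,i}}(1/2-|e_{v,i}|)$ if $|e_{v,i}|\le1/2$. Combine the $p$ values of each block along a binary tree, using
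\[
(s,t)\mapsto\frac1{\sqrt2}\Big(\Big|\frac{s+t}{\sqrt2}\Big|-\Big|\frac{s-t}{\sqrt2}\Big|\Big)=\operatorname{sign}(st)\min\{|s|,|t|\}.
\]
Every matrix used after $A$ has norm at most $1$. Block $v$ outputs a value in $[-1/2,1/2]$, equal to $-y(1/2-\|e_v\|_\infty)$ when $\|e_v\|_\infty\le1/2$. Let $h$ be $-4$ times the average over blocks. Its spectral product is at most $4$. For an unsatisfiable formula and small $\eta$, Lemma~\ref{lem:enc}(iii) gives
\[
y\,h(G\nu+\delta)\ge4\big[(1-\eta)(1/2-\eta D)-\eta/2\big]\ge3/2\qquad\text{for }\|\delta\|\le D.
\]

A ReLU network of spectral product $1$ cannot compute $|t|$ exactly \cite{alg}. It can come arbitrarily close, by repeated projections as in the quantum Zeno effect. Fix $N\ge2$ and start at $(t,0)\in\R^2$. For $j=1,\dots,N$, project onto the half-plane of arguments $[j\pi/N,\,j\pi/N+\pi]$. If $t<0$, the point never moves. If $t>0$, each step turns it by $\pi/N$ and multiplies its length by $\cos(\pi/N)$. Since $\cos^N(\pi/N)\ge1-5/N$, minus the first coordinate of the final point is within $5|t|/N$ of $|t|$.

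Each projection consists of a rotation, a ReLU on one coordinate, and the inverse rotation. Any coordinate that should pass unchanged goes through a ReLU with a sufficiently large bias. So the simulation uses only matrices of norm at most $1$, which we round to rational matrices with the same bound. All values are polynomially bounded near the data, and all layers after $A$ are nonexpansive. Therefore the errors add, and polynomial $N$ and precision change $h$ there by at most $1/2$. The resulting ReLU network decodes to radius $D$ with spectral product at most $4$. Lemma~\ref{lem:sel}, with $\kappa=4/L$ and $D=\epsilon/\kappa$, excludes the radius $4\sqrt2/L<6/L$. \qed

\end{document}
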